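# Domain Sizes Needed for Faithfulness under Experiments in Causal Graphs with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many values discrete variables need if a contractive feedback system with independent disturbances is to have no conditional independencies beyond those given by $d$-separation. In the worst case the number is exactly $2N+2$ when this is required in $N$ experiments. It is exactly $\tau+2$ when this is required in all experiments and $\tau$ is the feedback vertex number of the graph. If contraction is weakened to unique solvability under interventions, the second requirement can still force more than $\sqrt{(\tau+1)/e}$ values.

## 1 INTRODUCTION

In an acyclic graph, the completeness of $d$-separation does not depend on the sizes of the domains. For every choice of finite domains, binary ones included, almost every Bayesian network is *faithful*: its independencies are exactly the $d$-separations of its graph [Meek, 1995; see Boeken et al., 2024, for extensions].

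Pearl and Dechter (1996) proposed the same test for discrete systems with feedback. Neal (2000) showed that their assumption of a unique solution does not make the test sound. It is sound if the solution remains unique under interventions [Forré and Mooij, 2017; Bongers et al., 2021]. This leaves the converse. Pearl and Dechter note that their own example, a loop of two four-valued variables, has independencies that its graph does not show. The converse matters because methods that learn cyclic graphs, from observations [Richardson, 1996] or from experiments [Mokhtarian et al., 2023], assume faithfulness.

The closest completeness results concern linear systems with continuous variables [Spirtes, 1995], and a different criterion for finite systems that need not be uniquely solvable [Ferradini et al., 2025]. Neither says how large the domains must be. We show that feedback can force unfaithfulness for every choice of equations and disturbance distributions. Among systems that remain uniquely solvable under interventions, no fixed domain size allows faithfulness in all experiments on all graphs. For contractive systems we characterize the admissible domain sizes on every graph and find the exact worst cases.

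## 2 SEPARATION AND CAUSAL THEORIES: A REVIEW

### 2.1 SEPARATION

Graphs are finite and directed. They may have cycles, but no self-loops. A *root* is a node without parents. The *feedback vertex number* $\tau(G)$ is the least number of nodes whose removal makes $G$ acyclic.

Let $X,Y,Z$ be disjoint sets of nodes. We call $X$ and $Y$ *$d$-connected* given $Z$ if some path between them has no noncollider in $Z$, and each of its colliders is in $Z$ or has a descendant there. Otherwise they are *$d$-separated*. We use two published facts.

- In a Bayesian network on a directed acyclic graph (DAG), $d$-separation implies conditional independence [Verma and Pearl, 1988].
- In any directed graph, $X$ and $Y$ are $d$-connected given $Z$ iff a path avoiding $Z$ joins them in the *moral ancestral graph*. That graph is formed by keeping $X\cup Y\cup Z$ and their ancestors, joining any two parents of a retained node, and dropping directions [Lauritzen et al., 1990; Spirtes, 1995; Pearl and Dechter, 1996, Lemma 3].

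### 2.2 THEORIES AND EXPERIMENTS

A *theory* on a graph $G$ with node set $V$ gives each variable $v$ a finite domain of size $q_v\ge2$ and an equation
$$x_v=f_v(x_{pa(v)},u_v).$$
The disturbances $U_v$ are independent. We may take them to be finite, by merging values that induce the same function. Write $F_u(x)$ for the vector of right-hand sides.

**Definition 1.** A theory is *simple* [Bongers et al., 2021] if, for every $u$, every $I\subseteq V$ and every fixed $x_I$, the equations of $V\setminus I$ have exactly one solution. It is *contractive* if the domains carry metrics $d_v$ such that, with $d(x,y)=\max_v d_v(x_v,y_v)$,
$$d(F_u(x),F_u(y))<d(x,y)\qquad\text{for all }u\text{ and all }x\ne y. \tag{1}$$

Iterating a contractive theory reaches its unique solution from any initial state. Fixing variables preserves (1), so contractive theories are simple. Every acyclic theory is contractive: place distinct values of the $i$th variable in a topological order at distance $2^{-i}$.

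**Definition 2.** The *experiment* $I\subseteq V$ replaces the variables of $I$ by independent, uniformly random values. Its graph $G_I$ is $G$ without the arrows into $I$, and its distribution is $P_I$. A simple theory is *faithful in $I$* if the conditional independencies of $P_I$ are exactly the $d$-separations of $G_I$.

Passive observation is the experiment $I=\emptyset$.

## 3 THE MAIN RESULTS

Our first theorem says that, as far as independence is concerned, a contractive variable with $q$ values behaves like a variable that is updated $q-1$ times.

**Definition 3.** A *schedule* $\omega$ is a finite sequence of nodes in which every node occurs. The $j$th occurrence of $v$ is written $(v,j)$. For a graph $H$ on $V$, the DAG $H^\omega$ has the occurrences as its nodes. It has an arrow from $(p,i)$ to each later occurrence $(v,j)$ such that $p=v$ or $p\to v$ in $H$.

We call $X$ and $Y$ *$\omega$-separated* given $Z$ in $H$ if their sets of occurrences are $d$-separated in $H^\omega$ given all occurrences of $Z$. Otherwise they are *$\omega$-connected*.

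**Theorem 1.** *Fix $G$ and domain sizes $q_v\ge2$, and consider schedules in which each $v$ occurs $q_v-1$ times.*

*(i) For every contractive theory there is such a schedule $\omega$ for which, in every experiment $I$, $\omega$-separation in $G_I$ implies independence in $P_I$.*

*(ii) For every such schedule $\omega$ there is a contractive theory for which, in every experiment $I$, $\omega$-separation in $G_I$ is equivalent to independence in $P_I$.*

This yields the exact cost of a given number of experiments.

**Theorem 2.** *Let $N\ge1$.*

*(i) For every graph and any $N$ experiments, some contractive theory with $2N+2$ values per variable is faithful in all $N$.*

*(ii) There are a graph and $N$ experiments for which no contractive theory with at most $2N+1$ values per variable is faithful in all $N$. For $N=1$ the experiment can be taken to be passive observation.*

For the family of all experiments the answer has a simple form on every graph. Call a directed path $v_0\to\dots\to v_\ell$ of distinct nodes *shortcut-free* if there is no arrow $v_i\to v_j$ with $j>i+1$.

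**Theorem 3.** *A contractive theory on $G$ with domain sizes $q_v$ can be faithful in all experiments iff some schedule, in which each $v$ occurs $q_v-1$ times, contains every shortcut-free path as a subsequence.*

For a DAG, a topological order is such a schedule, so binary variables suffice. For $m\ge2$, let $K_m^*$ be the graph with $m$ *hubs* and, for each ordered pair of distinct hubs, a separate *relay* node $r_{ij}$ with arrows $i\to r_{ij}\to j$. It has $m^2$ nodes.

**Corollary 1.** *Consider contractive theories that are faithful in all experiments.*

*(i) Every graph $G$ has one with at most $\tau(G)+2$ values per variable.*

*(ii) On $K_m^*$, each of them has a variable with at least $m+1=\tau(K_m^*)+2$ values.*

*(iii) There are $n$-node graphs, with in-degrees and out-degrees at most two, on which each of them has a variable with $\Omega(n/\log n)$ values.*

The domains must grow even if contraction is not assumed.

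**Theorem 4.** *If a simple theory on $K_m^*$ is faithful in all experiments, the domain sizes of its hubs satisfy*
$$\prod_{i=1}^m q_i(q_i-1)\ \ge\ m!\,.$$
*In particular, some hub has more than $\sqrt{m/e}$ values.*

Thus, on $n$ nodes, faithfulness in all experiments takes $\Theta(\log n)$ bits for the largest variable in the worst case for simple theories, and $(1+o(1))\log_2 n$ bits for contractive ones.

### 3.1 EXAMPLE

Pearl and Dechter's graph is $X_1\to X_3\rightleftarrows X_4\leftarrow X_2$. Their theory on it is contractive. On the four-valued domains take $d(2,3)=1$, $d(2,4)=d(3,4)=2$ and $d(1,\cdot)=3$, and on the binary domains take distance 4.

The schedule $X_1X_2X_3X_4X_3$ contains every directed path of this graph. By Theorem 3, a ternary $X_3$ and three binary variables allow faithfulness in every experiment. In the resulting theory, $X_3$ decides from $X_1$ whether to take the value 1. Next, $X_4$ responds to $X_2$ and to that decision. Finally, if $X_3$ is not 1, it chooses between 0 and 2 using $X_1$ and $X_4$.

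If all four variables are binary, a schedule lists each of them once, and one arrow of the loop is lost. By Theorem 1, every binary contractive theory then has $X_1\perp X_4$ or $X_2\perp X_3$.

## 4 PROOFS OF THE MAIN RESULTS

We begin with three lemmas, which give Theorem 1. The first restates the familiar description of $d$-connection by walks [Shachter, 1998].

Given $Z$, say that a node $a\notin Z$ *feeds* $t$ if there is a directed path from $a$ to $t$, possibly of length zero, with no node in $Z$ except perhaps $t$. A *chain* from $X$ to $Y$ consists of nodes $a_1,\dots,a_k\notin Z$ and $t_1,\dots,t_{k-1}\in Z$ such that $a_1$ feeds a node of $X$, $a_k$ feeds a node of $Y$, and both $a_i$ and $a_{i+1}$ feed $t_i$.

**Lemma 1.** *In any directed graph, $X$ and $Y$ are $d$-connected given $Z$ iff there is a chain from $X$ to $Y$.*

**Proof:** Cut a $d$-connecting path at its colliders. Each piece consists of two directed paths, possibly trivial, out of one node $a_i$. Continuing from each collider along a shortest directed path to $Z$ gives a chain.

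Conversely, all nodes on the paths of a chain belong to the moral ancestral graph. The predecessors of $t_i$ on its two paths are equal or adjacent there. So that graph has a walk from $X$ to $Y$ avoiding $Z$. ∎

Replacing occurrences by their variables turns a chain in $H^\omega$ into a chain in $H$. Hence $\omega$-connection implies $d$-connection. We say that $\omega$ *preserves* $H$ if the converse holds for all $X,Y,Z$. Applying Lemma 1 with $Z=\emptyset$ gives the following fact.

> **(R)** If $\omega$ preserves $H$, $s$ is a root of $H$, and $y\ne s$ is a descendant of $s$, then some directed walk from $s$ to $y$ is a subsequence of $\omega$.

Indeed, some occurrence feeds both an occurrence of $s$ and one of $y$. Since $s$ is a root, it must itself be an occurrence of $s$.

The next lemma uses the description of single-linkage clustering by spanning trees [Gower and Ross, 1969]. Its count of $q_v-1$ refinements has a precedent in the theory of definite automata [Perles et al., 1963].

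**Lemma 2.** *Every contractive theory has a schedule $\omega$ with $q_v-1$ occurrences of each $v$, and functions $B_{v,j}$ of $x_v$ that together determine $x_v$, such that in each experiment $I$ the $B_{v,j}$ form a Bayesian network on $(G_I)^\omega$.*

**Proof:** Choose a minimum spanning tree of the domain of $v$ under $d_v$, with edge lengths $\rho_{v,1}\ge\dots\ge\rho_{v,q_v-1}$. Deleting the first $j$ edges partitions the domain into *$j$-cells*. Let $B_{v,j}$ be the $j$-cell containing $x_v$. No edge on the tree path between two values is longer than their distance. Therefore values at distance less than $\rho_{v,j}$ lie in the same $j$-cell.

Let $\omega$ list the pairs $(v,j)$ by nonincreasing $\rho_{v,j}$, keeping $(v,j)$ before $(v,j+1)$. We claim that, for fixed $u_v$, the $j$-cell of $f_v(x_{pa(v)},u_v)$ depends only on the cells $B_{p,i}$ with $p\in pa(v)$ and $(p,i)$ before $(v,j)$.

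Suppose two parent configurations agree on these cells. We can pass from one to the other by steps that each move one coordinate along one tree edge of length at most $\rho_{v,j}$. By (1), each step moves $f_v$ by less than $\rho_{v,j}$, so its $j$-cell does not change. This proves the claim.

A state is the solution iff it satisfies every equation. Since the disturbances are independent, each $x$ of positive probability satisfies
$$P(x)=\prod_v P\big(f_v(x_{pa(v)},U_v)=x_v\big)
=\prod_{v}\prod_{j=1}^{q_v-1}\frac{P\big(f_v(x_{pa(v)},U_v)\in B_{v,j}\big)}{P\big(f_v(x_{pa(v)},U_v)\in B_{v,j-1}\big)} .$$
By the claim, each ratio is a conditional probability table for $B_{v,j}$ given its parents in $G^\omega$. Fill in the undefined rows arbitrarily. The resulting Bayesian network agrees with the law of the $B_{v,j}$ on the support of that law, so the two are equal.

An experiment gives a contractive theory on $G_I$ with the same metrics. Since $\omega$ and the cells were chosen from the metrics alone, they serve for every experiment. ∎

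**Lemma 3.** *For each schedule $\omega$, with $q_v-1$ occurrences of each $v$, there is a contractive theory with domain sizes $q_v$ whose independencies in each experiment $I$ are exactly the $\omega$-separations of $G_I$.*

**Proof:** Give $v$ the domain $\{0,\dots,q_v-1\}$. The *bit* of occurrence $(v,j)$ is the indicator of $x_v=j$. Its *inputs* are the bits of the earlier occurrences of parents of $v$. A *rule* for $v$ is a list of Boolean functions $\varphi_1,\dots,\varphi_{q_v-1}$, where $\varphi_j$ depends on the inputs of $(v,j)$. The rule returns the least $j$ with $\varphi_j=1$, or 0 if there is none. Let $U_v$ range over all rules for $v$, and let $\theta$ be the vector of rule probabilities of all variables.

For $a\ne b$, put $d_v(a,b)=2^{-t}$, where $t$ is the position in $\omega$ of the first occurrence of $v$ whose bit distinguishes $a$ from $b$. If two states agree on the bits before position $t$, their images under $F_u$ agree on the bits up to and including position $t$. Hence (1) holds.

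The star joining 0 to each $j$ is a minimum spanning tree for $d_v$, and sorting the edge lengths of these stars returns $\omega$. By the proof of Lemma 2, $\omega$-separation implies independence for every $\theta$.

For the converse we use the polynomial argument of Meek (1995). Independence in $P_I$ means that all the polynomials
$$P_I(z)P_I(x,y,z)-P_I(x,z)P_I(y,z)$$
vanish at $\theta$. A polynomial that is nonzero somewhere on a product of simplices is nonzero almost everywhere on it. There are finitely many $I,X,Y,Z$. It therefore suffices to find, for each $\omega$-connection, one $\theta$ that gives dependence.

Take a chain in $(G_I)^\omega$ with $k$ minimal. We may replace each $a_i$ by the first occurrence of its variable $v_i$. By minimality the $a_i$ are distinct. Moreover, among them only $a_1$ feeds an occurrence of $X$, only $a_k$ feeds an occurrence of $Y$, and only $a_i$ and $a_{i+1}$ feed $t_i$.

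Define independent, nonconstant bits $\xi_1,\dots,\xi_k$ as follows. If $v_i\in I$, let $\xi_i$ be the bit of $a_i$. Otherwise let $\xi_i$ be a fair coin used to select the rule of $v_i$. Call an occurrence *live* if its variable is outside $Z\cup I$ or it is one of the $a_i$. Use these rules:

- For $v\notin Z\cup I$, let $\varphi_j$ be the OR of the live inputs of $(v,j)$, together with $\xi_i$ if $(v,j)=a_i$.
- For $v\in Z\setminus I$, let $\varphi_j$ be the negated OR of the live inputs if $(v,j)$ is some $t_i$, and 0 otherwise.

By induction along $\omega$, for each $v\notin Z$, some live bit among $(v,1),\dots,(v,j)$ equals 1 iff some $a_i$ with $\xi_i=1$ feeds $(v,j)$. Thus $\xi_1$ is the OR of the live bits of $X$, and $\xi_k$ is the OR of the live bits of $Y$.

No $t_i$ belongs to a variable in $I$, because those variables are roots. So all variables of $Z$ are zero iff those in $Z\cap I$ are zero and $\xi_i\vee\xi_{i+1}=1$ for every $i<k$. Given this event, the joint law of $(\xi_1,\xi_k)$ is proportional to
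$$\Lambda_1M\Lambda_2\cdots M\Lambda_k,\qquad
M=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad
\Lambda_i=\operatorname{diag}\big(P(\xi_i=0),P(\xi_i=1)\big).$$
This matrix has rank two, so $X$ and $Y$ are dependent given $Z$. ∎

**Proof of Theorem 1:** Part (i) follows from Lemma 2 and the soundness of $d$-separation in DAGs. Part (ii) is Lemma 3. ∎

Consequently, a contractive theory with domain sizes $q_v$ can be faithful in a family of experiments iff one schedule, with $q_v-1$ occurrences of each $v$, preserves all their graphs.

**Proof of Theorem 2(i):** For a graph $H$, build a sequence $\omega_H$ by taking its strongly connected components in topological order. In each component choose a node $c$. List the component by nonincreasing distance to $c$, and then again by nondecreasing distance from $c$. Each node occurs twice. By passing through the chosen nodes, the first occurrence in $\omega_H$ of any node has a directed path to the second occurrence of each of its descendants.

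Let $\omega$ consist of one *initial* occurrence of every node, followed by $\omega_H$ for each of the $N$ graphs $H=G_I$. Each node occurs $2N+1$ times.

Consider an edge of a moral ancestral graph of one of these graphs $H$. Both its ends lie in $\{v\}\cup pa_H(v)$ for some retained node $v$. The first occurrence of $v$ in $\omega_H$ is retained in the corresponding moral ancestral graph of $H^\omega$, and the initial occurrences of both ends are among its parents. These initial occurrences are therefore adjacent. So every path avoiding $Z$ lifts to the initial occurrences, and $\omega$ preserves $H$. ∎

**Proof of Theorem 2(ii):** Each experiment will force two passes along a long path, and passes for different experiments will rarely share occurrences. A feedback loop will then force one more occurrence.

*The graph.* Put $L=6N$ and $r=2N^2$. A *module* has one *block* for each $g\in\{1,\dots,r\}^N$. Block $g$ consists of a node $b_g$ and $2N$ disjoint sequences of $L$ further nodes each,
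$$A_{g,1},\dots,A_{g,N},\qquad W_{g,1},\dots,W_{g,N}.$$
Let $<_i$ be the lexicographic order on blocks with the $i$th coordinate compared in reverse. For $j\neq i$, blocks differing only in coordinate $i$ are ordered oppositely by $<_i$ and $<_j$. So a set of blocks on which these two orders agree has at most $r^{N-1}$ members.

Take $N+1$ disjoint modules. For each $i\le N$, draw the following arrows of color $i$.

1. In each module, draw a directed path, the *$i$-spine*, that visits the blocks in the order $<_i$. Within block $g$ it runs through $A_{g,i}$, then *backwards* through each $A_{g,j}$ and each $W_{g,j}$ with $j\ne i$, and then to $b_g$.
2. In each block, draw a return path from $b_g$ through $W_{g,i}$ to the first node of $A_{g,i}$.
3. Draw an arrow from the end of each $i$-spine to the start of the $i$-spine of every other module.

Subdivide each colored arrow by its own relay node, of the same color. Also give the first node of every $W_{g,i}$ a new root parent $s_{g,i}$. Call the resulting graph $G$.

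Let experiment $I_i$ consist of all relays of colors other than $i$. For $N=1$ it is empty. In $H_i=G_{I_i}$ these relays are roots with one child each, so directed walks between block nodes use color $i$ only.

Suppose that $\omega$ preserves every $H_i$ and that no node occurs more than $2N$ times. We derive a contradiction.

*Step 1: two passes for each color.* Fix $i$. In module $\mu$, define two sequences, omitting relays:

- $\mathrm{In}(\mu,g)$ is $W_{g,i}$, followed by the $i$-spine from the start of block $g$ to its end.
- $\mathrm{Out}(\mu,h)$ is the $i$-spine from its start to $b_h$, followed by $W_{h,i}$.

Let $\mu\ne\nu$. Every directed walk in $H_i$ from $s_{g,i}$ in $\mu$ to the last node of $W_{h,i}$ in $\nu$ contains $\mathrm{In}(\mu,g)$ as a subsequence before it first leaves $\mu$. It contains $\mathrm{Out}(\nu,h)$ after it last enters $\nu$. Both statements hold because return paths lead only backwards along a spine. By (R), $\omega$ contains the concatenation of these sequences, for all $g$ and $h$.

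Let $T_\mu$ be the least $T$ such that the first $T$ terms of $\omega$ contain every $\mathrm{In}(\mu,g)$. Let $T'_\mu$ be the greatest $T$ such that the terms after position $T$ contain every $\mathrm{Out}(\mu,h)$. We have shown that $T_\mu\le T'_\nu$ whenever $\mu\ne\nu$. At most one module has $T_\mu>T'_\mu$, since two would give
$$T'_\mu<T_\mu\le T'_\nu<T_\nu\le T'_\mu .$$
There are $N$ colors and $N+1$ modules, so some module has $T_\mu\le T'_\mu$ for every color. We work in that module from now on.

For each $i$, embed the $i$-spine in $\omega$ twice. Its *first pass* is the latest possible embedding within the first $T_\mu$ terms. Its *second pass* is the earliest possible embedding after them. By these choices, each $W_{g,i}$ appears as a subsequence before the first pass reaches $A_{g,i}$, and again after the second pass reaches $b_g$.

*Step 2: a block in which all passes are disjoint.* The two passes of one color share no occurrence. If two passes of colors $i\ne j$ share an occurrence in each of several blocks, then $<_i$ and $<_j$ agree on those blocks. There are thus at most $r^{N-1}$ of them. There are $2N(N-1)<r$ such pairs of passes, so in some block $g$ no two passes share an occurrence.

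The $2N$ passes then account for all occurrences of $b=b_g$. The earliest belongs to the first pass of some color $i$. Write $A=A_{g,i}$ and $W=W_{g,i}$. By Step 1, $\omega$ has a subsequence
$$W^1A^1b^1A^2b^2W^2, \tag{2}$$
where superscripts distinguish copies and $b^1$ is the earliest occurrence of $b$.

*Step 3: $\omega$ also contains $b\,W A$.* Let $y$ be the last node of $A$, and let $z$ be the relay that follows it on the $i$-spine. Let $Z$ consist of $z$ and all relays of color $i$ that point to the first node of $A$, except the one coming from $W$. In $H_i$, the directed path from $b$ through $W$ and $A$ makes $b$ and $y$ $d$-connected given $Z$. So $H_i^\omega$ has a chain from the occurrences of $b$ to those of $y$.

Let $C$ consist of the nodes of this directed path other than $b$, together with the roots pointing to them. Arrows of $H_i$ enter $C$ only from $b$ or from $Z$. The only arrow leaving $C$ is $y\to z$, and $z$ has no other parent.

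Suppose no occurrence of $b$ feeds an occurrence of $y$. Then occurrences of $y$ and $z$ are fed only by occurrences of $C$, and these feed only occurrences of $C\cup\{z\}$. Reading the chain from its $y$ end, we find that every $a_j$ is an occurrence of $C$. But then $a_1$ cannot feed an occurrence of $b$, a contradiction.

Hence an occurrence of $b$ feeds an occurrence of $y$, and $\omega$ has a subsequence $b^*W^*A^*$.

*Step 4: counting.* Both $W^*$ and $A^*$ come after $b^1$ in (2). If $W^*$ ends before $b^2$, then $W^1,W^*,W^2$ are disjoint. Otherwise $A^1,A^2,A^*$ are disjoint. So one of $W$ and $A$ has three disjoint forward copies in $\omega$.

The passes of the other colors give $2N-2$ pairwise disjoint backward copies of the same sequence. A forward copy and a backward copy share at most one occurrence. Since $L>3(2N-2)$, some node of the sequence has different occurrences in all $2N+1$ copies. This contradicts our assumption.

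Every schedule preserving all the $H_i$ thus has a node occurring at least $2N+1$ times. By Theorem 1, some variable needs at least $2N+2$ values. ∎

**Proof of Theorem 3:** We show that $\omega$ preserves every $G_I$ iff it contains every shortcut-free path of $G$.

Suppose $\omega$ preserves every $G_I$, and let $v_0\to\dots\to v_\ell$ be shortcut-free, with $\ell\ge1$. Take $I=V\setminus\{v_1,\dots,v_\ell\}$. By (R), $\omega$ contains a directed walk of $G_I$ from $v_0$ to $v_\ell$. This walk uses only the $v_j$, and the index increases by at most one at each step. Its first visits to $v_0,\dots,v_\ell$ give the required subsequence.

Conversely, suppose $\omega$ contains all shortcut-free paths. Take a chain in $G_I$ and choose its feeding paths as short as possible. They are shortcut-free in $G_I$. They are also shortcut-free in $G$, since no node after the first is in $I$. Each is therefore a subsequence of $\omega$. For a path of positive length, we may move its initial node to that node's first occurrence and its final node to that node's last occurrence. The first occurrences of the $a_i$ and the last occurrences of the $t_i$ then form a chain in $(G_I)^\omega$. ∎

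**Proof of Corollary 1:** (i) Let $S$ list $\tau$ nodes whose removal leaves a DAG, and let $O$ be a topological order of that DAG. The schedule $O(SO)^\tau$ contains every directed path of distinct nodes, and no node occurs in it more than $\tau+1$ times.

(ii) A sequence containing every ordering of $m$ symbols has a symbol that occurs at least $m$ times. To see this, cut it just after the latest first occurrence of a symbol. The other $m-1$ symbols have all appeared, and the remainder contains every ordering of them. Induction completes the argument.

In $K_m^*$, every ordering of the hubs is followed by a shortcut-free path. So some hub needs $m+1$ values.

Removing $m-1$ hubs destroys all cycles. If $k$ hubs are kept, at least $\binom k2\ge k-1$ relays must be removed. Hence $\tau(K_m^*)=m-1$.

(iii) For $m$ a power of two, the Beneš network is a DAG with $m$ inputs, $m$ outputs and $O(m\log m)$ nodes, with in-degrees and out-degrees at most two. It realizes every bijection from inputs to outputs by node-disjoint paths [Leighton, 1992, Section 3.2]. Identify the $i$th output with the $i$th input, and subdivide every arrow. Each ordering of the $m$ identified nodes is then followed by a shortcut-free path, so one of them needs $m+1$ values. Adding isolated nodes gives the bound for every large $n$. ∎

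The last proof is related to the problem of fixed-point cycles in graphs labeled by functions [Berendsohn et al., 2022]. Its counting of orderings is in the spirit of Sivashankar's (2026) linear bound on the rainbow cycle number, applied here to pairs of values.

**Proof of Theorem 4:** Fix the disturbances of $r_{ij}$ and of $j$, and the values of all other parents of $j$. The two equations then make $x_j$ a function of $x_i$. Call any function obtained in this way a *transfer* from $i$ to $j$.

Consider a cycle of distinct hubs, with an arbitrary transfer chosen for each step. Their composition has exactly one fixed point. Indeed, each relay has only one child, so the choices defining the different transfers do not conflict. We can realize all of them at once by fixing the variables outside the cycle and its relays. The fixed points then correspond to the solutions of the remaining equations.

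Now let $\pi$ be an ordering of the hubs, and consider the path that visits them in this order. Perform the experiment on $\pi_1$ and all nodes off this path. Then $x_{\pi_m}=\Phi(x_{\pi_1})$, where $\Phi$ is a random composition of transfers that is independent of $x_{\pi_1}$. Faithfulness makes $x_{\pi_1}$ and $x_{\pi_m}$ dependent, so some realization of $\Phi$ is not constant.

Follow two inputs with different images through this realization. This labels each hub $i$ with an ordered pair $(\alpha_i,\beta_i)$ of distinct values. Each step $i\to j$ of $\pi$ has a transfer sending $\alpha_i$ to $\alpha_j$ and $\beta_i$ to $\beta_j$. Choose one such labeling for each $\pi$.

Suppose two different orderings receive the same labeling. Some two hubs appear in them in opposite orders, so the union of their steps contains a directed cycle of distinct hubs. The composition of the chosen transfers around this cycle, starting at a hub $i$, fixes both $\alpha_i$ and $\beta_i$. This is impossible.

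The $m!$ labelings are therefore distinct, and only $\prod_i q_i(q_i-1)$ labelings exist. The last assertion follows from $m!>(m/e)^m$. ∎

## 5 CONCLUSION

The implication proposed by Pearl and Dechter can be made an equivalence on every graph by a contractive theory with four values per variable, and three values do not always suffice for such a theory. In the worst case, each further experiment costs exactly two more values. Faithfulness in all experiments costs at most $\tau+2$ values, and for contractive theories this bound is attained.

Assuming faithfulness for a discrete feedback system is therefore partly an assumption about the sizes of its domains. The lower bounds in Corollary 1 and Theorem 4 use only a weak consequence of faithfulness: in each experiment, a randomized variable is dependent on each of its descendants.

Our exact bounds assume contraction. For simple theories, the worst-case number of values needed for all experiments lies between $\sqrt{(\tau+1)/e}$ and $\tau+2$, and we have not determined it.
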